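# A Short Proof of the Landscape Theorem for Two ReLU Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Wu and Wang recently classified the stationary points of the Gaussian population loss of a two-neuron ReLU teacher-student model. They showed that each one with nonzero weights is a global minimum or an explicit strict saddle. We give a much shorter proof of the full classification. We describe each teacher by the half-sum and half-difference of its angles to the two students. Eliminating the student norms then leaves two equations with separated variables, valid in every dimension. One elementary lemma on four scalar functions settles both the in-plane and the out-of-plane case. The proof covers every teacher angle treated in the original work, including its extension to obtuse angles.

## 1 Introduction

Teacher-student models with Gaussian inputs are a standard setting for studying how neural networks learn features. For ReLU networks the population gradient has a closed form (Tian, 2017), but its zeros are hard to describe, and wider models have spurious local minima (Safran and Shamir, 2018). Even for two neurons, a complete list of stationary points was obtained only recently, by Li et al. (2026). That list is their main landscape theorem, and their global convergence result rests on it.

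Their proof is long. It reduces the problem to three dimensions and then to two planes. In one plane, a chain of auxiliary estimates shows that the students are mirror images. In the other, four angular configurations are treated, each with its own elimination of the norms. We show that both planes are governed by the same two equations and the same scalar bounds.

### 1.1 Our contributions

Let $d\ge2$, let $v_1,v_2\in\mathbb R^d$ be unit vectors at angle $\alpha\in(0,\pi)$, and let $\phi(z)=\max\{z,0\}$. We study

$$
L(w_1,w_2)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^2\phi(\langle w_i,x\rangle)-\sum_{j=1}^2\phi(\langle v_j,x\rangle)\Big)^2\Big].\tag{1}
$$

We reprove the classification of its stationary points (Theorem 2), taking from the literature only the standard kernel and gradient formulas (3) and (4). There are two simplifications.

- **A direct reduction.** One sign identity shows that noncollinear stationary students contain the teachers' bisector in their cone. It also shows that their plane is either the teacher plane or orthogonal to $v_1-v_2$. No three-dimensional analysis is needed.
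- **One system for both planes.** We eliminate the norms once (Lemma 6) and bound the four resulting functions once (Lemma 7). The two hardest parts of the original proof, mirror symmetry and the exclusion of interlaced configurations, then become the short inequality chains (19) and (20).

We do not revisit the results of Li et al. on training dynamics.

### 1.2 Further related work

**Two-neuron landscapes.** Tian (2017) introduced the idea of eliminating the student norms to obtain conditions that are additive over the teachers. Lemma 6 is an explicit elimination of this kind. Tian's planar analysis relied on a numerically checked sign conjecture, and it left open the interlaced case, where exactly one teacher lies in the students' cone. Wu et al. (2018) excluded spurious minima for orthogonal teachers and unit-norm students. To our knowledge, Li et al. (2026) give the only previous proof of Theorem 2. Remark 3 lists what we take from them.

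**Wider networks.** Zimmermann et al. (2026) show that local minima with positive output weights lie in the teachers' span. They also show that a learned linear skip removes such spurious minima for planar teachers with positive output weights, when the student is at least as wide as the teacher. These results do not classify the stationary points of (1).

## 2 Preliminary

**Notation.** Student weights are always nonzero. We write $r_i=\|w_i\|_2$, $\bar w_i=w_i/r_i$, $\theta_{ij}=\angle(w_i,v_j)$ and $\gamma=\angle(w_1,w_2)$. Signs take values in $\{-1,0,1\}$.

### 2.1 Problem setup

Put $a=\alpha/2$. The *bisector* $\bar v$ and the *splitting direction* $v_\Delta$ are the orthonormal vectors with

$$
v_1=\cos a\,\bar v+\sin a\,v_\Delta,\qquad v_2=\cos a\,\bar v-\sin a\,v_\Delta .
$$

They span the *teacher plane*. We assume throughout that

$$
\tan a\le\pi-a.\tag{2}
$$

This says that $\alpha\le\alpha_\star\approx127.5^\circ$, so it holds for every $\alpha\le\pi/2$.

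For unit vectors $u,v$ at angle $\theta$, the formulas of Cho and Saul (2009) and Tian (2017, Theorem 1) are

$$
2\pi\,\mathbb E\big[\phi(\langle u,x\rangle)\phi(\langle v,x\rangle)\big]=k(\theta):=\sin\theta+(\pi-\theta)\cos\theta,\tag{3}
$$

$$
2\pi\,\mathbb E\big[\mathbf 1\{\langle u,x\rangle>0\}\,\phi(\langle v,x\rangle)\,x\big]=J(u,v):=(\pi-\theta)v+\sin\theta\,u.\tag{4}
$$

Hence

$$
2\pi\nabla_{w_i}L=\sum_{j=1}^2r_jJ(\bar w_i,\bar w_j)-\sum_{j=1}^2J(\bar w_i,v_j).\tag{5}
$$

Define the *teacher force* $T(u)=\sum_j(\pi-\angle(u,v_j))v_j$, and let $q_i=\pi+(r_{3-i}\sin\gamma-\sin\theta_{i1}-\sin\theta_{i2})/r_i$. Regrouping (5) gives

$$
2\pi\nabla_{w_i}L=q_iw_i+(\pi-\gamma)w_{3-i}-T(\bar w_i).\tag{6}
$$

The loss is $C^2$ wherever both weights are nonzero (Appendix A.1).

### 2.2 Angular coordinates

Write two unit vectors at angle $2m\in(0,\pi)$ as $p_1=\cos m\,e_1+\sin m\,e_2$ and $p_2=\cos m\,e_1-\sin m\,e_2$, with $e_1,e_2$ orthonormal. The *coordinates* $(\sigma,t)$ of a unit vector $u$ relative to $(p_1,p_2)$ are defined by

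$$
\angle(u,p_1)=\sigma-t,\qquad \angle(u,p_2)=\sigma+t .
$$

These are the classical elliptic coordinates on the sphere, with foci $p_1,p_2$. Adding and subtracting the two cosines gives

$$
\langle u,e_1\rangle=\frac{\cos\sigma\cos t}{\cos m},\qquad \langle u,e_2\rangle=\frac{\sin\sigma\sin t}{\sin m}.\tag{7}
$$

The triangle inequality for angles, applied to $u$ and $-u$, gives $|t|\le m\le\sigma\le\pi-m$. These inequalities are strict when $u\notin\operatorname{span}\{p_1,p_2\}$.

## 3 Landscape analysis

**Additional notation.** Following Li et al. (2026), define the positive numbers

$$
r_+=\frac2\pi\big((\pi-a)\cos a+\sin a\big),\qquad r_-=\frac2\pi(\sin a-a\cos a).
$$

For $0<\kappa<\pi/2$, let $\theta_\alpha(\kappa)=\arccos(\cos\kappa\cos a)$ and

$$
r_\alpha(\kappa)=\frac{2\sin\theta_\alpha(\kappa)}{2\kappa+\sin2\kappa},\qquad
F_\alpha(\kappa)=(\pi-\theta_\alpha(\kappa))\cos a-(\pi-2\kappa)\,r_\alpha(\kappa)\cos\kappa .
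$$

**Lemma 1 (The out-of-plane angle).** *The function $F_\alpha$ has a unique zero $\kappa_\alpha$ in $(0,\pi/2)$.*

See Appendix A.2 for the proof.

**Theorem 2 (Landscape of the squared loss; Li et al., 2026).** *Assume (2). Up to exchanging the students, the stationary points of $L$ with $w_1,w_2\ne0$ form exactly the following three disjoint classes.*

1. ***Global minimum:*** $(w_1,w_2)=(v_1,v_2)$.
2. ***In-plane saddles:***
$$
\begin{aligned}
&(r_1\bar v,\;r_2\bar v)&&\text{with } r_1,r_2>0,\ r_1+r_2=r_+,\\
&(-r_1\bar v,\;-r_2\bar v)&&\text{with } r_1,r_2>0,\ r_1+r_2=r_-,\\
&(r_+\bar v,\;-r_-\bar v).
\end{aligned}\tag{8}
$$
3. ***Out-of-plane saddles*** *(only when $d\ge3$): for a unit vector $\xi$ orthogonal to the teacher plane,*
$$
w_1=r_\alpha(\kappa_\alpha)(\cos\kappa_\alpha\,\bar v+\sin\kappa_\alpha\,\xi),\qquad
w_2=r_\alpha(\kappa_\alpha)(\cos\kappa_\alpha\,\bar v-\sin\kappa_\alpha\,\xi).\tag{9}
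$$

*The Hessian has a negative eigenvalue at every point in classes 2 and 3. In particular, every local minimum with nonzero weights is global.*

Li et al. state the theorem for $\alpha\le\pi/2$ in their Section 3.2 and extend it to the range (2) in their Appendix C.

**Remark 3 (Relation to the original proof).** Several ingredients appear in Li et al. (2026). Lemma 4 is essentially their teacher-force lemma, with a shorter proof. Their mirror-symmetry argument uses half-sums of angles and Wilker's inequality. Their planar Case 2 compares, up to normalization, the ratios $B/A$ and $\tilde B/\tilde A$ of the functions defined below. They also find negative curvature along $v_\Delta$, and our Appendices A.1 and A.2 follow their short arguments. The new ingredients are the direct proof of Proposition 5, the separated equations valid for teachers in any position, and bounds that serve both planes.

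The proof has three steps.

### 3.1 Step 1: locate the bisector

Let $[u,u']=\langle u,\bar v\rangle\langle u',v_\Delta\rangle-\langle u,v_\Delta\rangle\langle u',\bar v\rangle$. This is the determinant of the projections of $u,u'$ onto the teacher plane.

**Lemma 4 (Signs of the teacher force).** *For every unit vector $u$, we have $\langle T(u),\bar v\rangle>0$. Moreover, $\langle T(u),v_\Delta\rangle$ and $[T(u),u]$ both have the sign of $\langle u,v_\Delta\rangle$.*

Combined with the antisymmetry of the determinant, this leaves three possibilities for a stationary point.

**Proposition 5 (Position of the students).** *Let $(w_1,w_2)$ be stationary. If the weights are collinear, then $\bar w_1,\bar w_2\in\{\bar v,-\bar v\}$. Otherwise, $\bar v$ is a combination of $w_1,w_2$ with positive coefficients, and $\operatorname{span}\{w_1,w_2\}$ either equals the teacher plane or is orthogonal to $v_\Delta$.*

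Both statements are proved in Appendix B.1.

### 3.2 Step 2: separate the variables

For noncollinear students, write

$$
m=\gamma/2\in(0,\pi/2),\qquad s=\sin m,\qquad c=\cos m,
$$

and take $e_1,e_2$ orthonormal with $\bar w_1=ce_1+se_2$ and $\bar w_2=ce_1-se_2$. Define

$$
\begin{aligned}
A(t)&=\frac{ms\cos t-tc\sin t}{m+sc},&\qquad
\tilde A(\sigma)&=\frac{(\pi-m)c\sin\sigma-(\pi-\sigma)s\cos\sigma}{\pi-m+sc},\\
B(t)&=\frac{ts\cos t-mc\sin t}{m-sc},&
\tilde B(\sigma)&=\frac{(\pi-\sigma)c\sin\sigma-(\pi-m)s\cos\sigma}{\pi-m-sc}.
\end{aligned}
$$

The denominators are positive, and all four functions vanish at $m$. The function $A$ is even and $B$ is odd.

**Lemma 6 (Separated equations).** *Let $(w_1,w_2)$ be stationary and noncollinear. Let $(\sigma_j,t_j)$ be the coordinates of $v_j$ relative to $(\bar w_1,\bar w_2)$. Then*

$$
\sum_{j=1}^2\Big(\frac{\cos t_j}{c}\tilde A(\sigma_j)-\frac{\sin\sigma_j}{s}A(t_j)\Big)=0,\qquad
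\sum_{j=1}^2\Big(\frac{\sin t_j}{s}\tilde B(\sigma_j)-\frac{\cos\sigma_j}{c}B(t_j)\Big)=0.\tag{10}
$$

The first equation compares two expressions for $r_1+r_2$, and the second compares two expressions for $r_1-r_2$. We need only the following facts about the four functions.

**Lemma 7 (Scalar bounds).**

*(a) We have $A(t)>0$ for $|t|<m$, and $0<B(t)<\frac tmA(t)$ for $0<t<m$.*

*(b) For $m<\sigma<\pi$ and $y=\sigma-m$, we have $0<\tilde A(\sigma)<\sin y$ and $\tilde B(\sigma)>(1-\frac{2y}\pi)\sin y$.*

These lemmas are proved in Appendices B.2 and B.3.

### 3.3 Step 3: solve the equations

If the student plane is orthogonal to $v_\Delta$, the teachers have the same coordinates $(\sigma,t)$. Lemma 7 then forces $t=0$, which is mirror symmetry.

**Lemma 8 (Out-of-plane solutions).** *A noncollinear pair orthogonal to $v_\Delta$ is stationary if and only if it has the form (9).*

In the teacher plane, the first equation in (10) leads to either an exact fit or an interlaced configuration. Lemma 7 excludes the latter.

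**Lemma 9 (In-plane solutions).** *A pair in the teacher plane is stationary if and only if, up to exchange, it equals $(v_1,v_2)$ or appears in (8).*

Finally, one computation covers all the saddles.

**Lemma 10 (Negative curvature).** *At each point in (8) or (9), the Hessian is negative in some direction $(\lambda_1v_\Delta,\lambda_2v_\Delta)$.*

Appendices B.4–B.6 prove these lemmas, and Appendix B.7 deduces Theorem 2.

## 4 Conclusion

In elliptic coordinates with foci at the students, the stationarity equations separate, and the two-neuron landscape theorem reduces to a few one-variable inequalities. Lemmas 6 and 7 do not use the angle condition (2), and Lemma 6 extends by linearity to any number of teachers with arbitrary norms. They may therefore be useful for $\alpha>\alpha_\star$ and for unequal teachers, which we do not treat here.

## A Technical lemmas

### A.1 Regularity of the loss

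By (3), $L$ is a linear combination of kernels $\|u\|_2\|v\|_2\,k(\angle(u,v))$, which are smooth away from collinear pairs. Near a nonzero collinear pair, the kernel equals

$$
\pi\max\{\langle u,v\rangle,0\}+|\langle u,v\rangle|\,(\tau-\arctan\tau),\qquad \tau=\frac{\|u\wedge v\|_2}{|\langle u,v\rangle|}.
$$

Here $\langle u,v\rangle\neq0$, and $\tau-\arctan\tau$ is $\tau^3$ times an analytic function of $\tau^2$. The cube of a Euclidean norm is $C^2$, so the kernel is $C^2$.

### A.2 The out-of-plane angle

*Proof of Lemma 1.* Write $\theta=\theta_\alpha(\kappa)<\pi/2$. The equation $F_\alpha(\kappa)=0$ is equivalent to

$$
\frac{\sin\kappa}{\sin\theta}\cdot\Big(1+\frac{2\kappa}{\sin2\kappa}\Big)\cdot\frac{\pi-\theta}{\pi-2\kappa}=\frac1{\cos a}.
$$

The first factor equals $(1+\sin^2a\cot^2\kappa)^{-1/2}$, which increases from $0$ to $1$. The second increases because $\sin z/z$ decreases on $(0,\pi)$. The derivative of the third has the sign of $2(\pi-\theta)-(\pi-2\kappa)\theta'$, which is positive because $\theta'=\cos a\sin\kappa/\sin\theta<1$. So the product increases continuously and strictly from $0$ to $\infty$. ∎

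## B Squared-loss landscape

### B.1 Position of the students

*Proof of Lemma 4.* Let $(\sigma,t)$ be the coordinates of $u$ relative to $(v_1,v_2)$, so that $|t|\le a\le\sigma\le\pi-a$. By (7), $\langle u,v_\Delta\rangle$ has the sign of $t$, and

$$
T(u)=2(\pi-\sigma)\cos a\,\bar v+2t\sin a\,v_\Delta,\tag{11}
$$

$$
[T(u),u]=2\cot a\,\big((\pi-\sigma)\sin\sigma\sin t-\tan^2a\,\cos\sigma\cdot t\cos t\big).\tag{12}
$$

Equation (11) gives the claims about the components of $T(u)$. The expression (12) is odd in $t$, and $\sin t>t\cos t>0$ for $0<t\le a$. It therefore suffices to show that $(\pi-\sigma)\sin\sigma\ge\tan^2a\cos\sigma$.

This is clear for $\sigma\ge\pi/2$. On $(0,\pi/2)$, the function $(\pi-\sigma)\tan\sigma$ has derivative $(\pi-\sigma-\sin\sigma\cos\sigma)/\cos^2\sigma>0$. Hence $(\pi-\sigma)\tan\sigma\ge(\pi-a)\tan a\ge\tan^2a$ by (2). ∎

*Proof of Proposition 5.* Write $T_i=T(\bar w_i)$ and $z_i=\langle w_i,v_\Delta\rangle$. By (6),

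$$
T_1=q_1w_1+(\pi-\gamma)w_2,\qquad T_2=(\pi-\gamma)w_1+q_2w_2.\tag{13}
$$

Therefore

$$
[T_1,w_1]=(\pi-\gamma)[w_2,w_1]=-[T_2,w_2].\tag{14}
$$

By Lemma 4, the numbers $z_1$, $-z_2$ and $(\pi-\gamma)[w_2,w_1]$ have the same sign.

Suppose this sign is nonzero. Then $T_1,T_2$ have positive $\bar v$-components and $v_\Delta$-components of opposite signs, so they span the teacher plane. By (13), this plane is $\operatorname{span}\{w_1,w_2\}$. The identity $[w_2,w_1]\,\bar v=z_1w_2-z_2w_1$ then expresses $\bar v$ with positive coefficients.

Suppose the sign is zero. Then $w_1,w_2\perp v_\Delta$, and $T_1,T_2$ are positive multiples of $\bar v$. If the students are collinear, (13) shows that they are multiples of $\bar v$. Otherwise, (13) shows that $\bar v$ lies in their plane. Its coefficient on $w_2$ is positive by the first equation, and its coefficient on $w_1$ is positive by the second. ∎

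### B.2 Separated equations

*Proof of Lemma 6.* Let $v$ be a unit vector with coordinates $(\sigma,t)$ relative to the students, and put $J_\pm(v)=\frac12\big(J(\bar w_1,v)\pm J(\bar w_2,v)\big)$. By (4),

$$
\begin{aligned}
J_+(v)&=(\pi-\sigma)v+c\sin\sigma\cos t\,e_1-s\cos\sigma\sin t\,e_2,\\
J_-(v)&=tv-c\cos\sigma\sin t\,e_1+s\sin\sigma\cos t\,e_2.
\end{aligned}
$$

By (5), stationarity means that $\sum_ir_iJ_\pm(\bar w_i)=\sum_jJ_\pm(v_j)$. We take components using (7), noting that $\bar w_1$ and $\bar w_2$ have coordinates $(m,m)$ and $(m,-m)$. The $e_1$-component of $J_+$ and the $e_2$-component of $J_-$ give

$$
r_1+r_2=\sum_j\frac{\cos t_j\big((\pi-\sigma_j)\cos\sigma_j+c^2\sin\sigma_j\big)}{c^2(\pi-m+sc)}
=\sum_j\frac{\sin\sigma_j\big(t_j\sin t_j+s^2\cos t_j\big)}{s^2(m+sc)}.\tag{15}
$$

The $e_2$-component of $J_+$ and the $e_1$-component of $J_-$ give

$$
r_1-r_2=\sum_j\frac{\sin t_j\big((\pi-\sigma_j)\sin\sigma_j-s^2\cos\sigma_j\big)}{s^2(\pi-m-sc)}
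=\sum_j\frac{\cos\sigma_j\big(t_j\cos t_j-c^2\sin t_j\big)}{c^2(m-sc)}.\tag{16}
$$

Substituting each expression in turn and simplifying term by term, we obtain

$$
\begin{aligned}
\sum_j\sin\sigma_j\cos t_j-sc\,(r_1+r_2)&=\sum_j\frac{\cos t_j}c\tilde A(\sigma_j)=\sum_j\frac{\sin\sigma_j}sA(t_j),\\
sc\,(r_1-r_2)-\sum_j\cos\sigma_j\sin t_j&=\sum_j\frac{\sin t_j}s\tilde B(\sigma_j)=\sum_j\frac{\cos\sigma_j}cB(t_j).
\end{aligned}
$$

This is (10). ∎

The derivation also shows that (15) and (16) together say exactly that both gradients are orthogonal to the student plane.

### B.3 Scalar bounds

*Proof of Lemma 7.* (a) The functions $g(\tau)=\tau\tan\tau$ and $h(\tau)=\tan\tau/\tau$ have positive derivatives on $(0,\pi/2)$, namely

$$
g'(\tau)=\frac{\tau+\sin\tau\cos\tau}{\cos^2\tau},\qquad h'(\tau)=\frac{\tau-\sin\tau\cos\tau}{\tau^2\cos^2\tau}.
$$

Clearly $A(0)>0$. For $0<t<m$,

$$
A(t)=\frac{\cos t}c\cdot\frac{g(m)-g(t)}{g'(m)}>0,\qquad
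B(t)=\frac tm\cdot\frac{\cos t}c\cdot\frac{h(m)-h(t)}{h'(m)}>0 .
$$

Let $\psi=h'/g'$. By Cauchy's mean value theorem, $B(t)/A(t)=(t/m)\,\psi(\tau)/\psi(m)$ for some $\tau\in(t,m)$. So it suffices to show that $\psi$ is strictly increasing. Differentiation gives

$$
\frac{\psi'(\tau)}{\psi(\tau)}
=\frac{2\sin^2\tau}{\tau-\sin\tau\cos\tau}-\frac{2\cos^2\tau}{\tau+\sin\tau\cos\tau}-\frac2\tau
=\frac{2\cos^2\tau\,(\tau\tan\tau+\sin^2\tau-2\tau^2)}{\tau(\tau^2-\sin^2\tau\cos^2\tau)}.
$$

Positivity of the numerator is Wilker's inequality (Sumner et al., 1991). It follows by adding $\tau\tan\tau>\tau^2+\tau^4/3$ and $\sin^2\tau>(\tau-\tau^3/6)^2>\tau^2-\tau^4/3$.

(b) Since $\sigma=m+y$ and $y\cos y<\sin y$ on $(0,\pi)$, the addition formulas give

$$
y\cos\sigma<c\sin y,\qquad y\sin\sigma<(s+cy)\sin y.\tag{17}
$$

Using $\sin y=c\sin\sigma-s\cos\sigma$, we can write the numerator of $\tilde A(\sigma)$ in two ways:

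$$
(\pi-\sigma)\sin y+cy\sin\sigma=(\pi-m)\sin y+sy\cos\sigma .
$$

The left side is positive. The right side is less than $(\pi-m+sc)\sin y$ by (17). Similarly, the numerator of $\tilde B(\sigma)$ is

$$
(\pi-m)\sin y-cy\sin\sigma>(\pi-m-sc-c^2y)\sin y .
$$

Finally, $2sc=\sin(\pi-2m)<\pi-2m$ gives $\pi-m-sc>\pi/2$, and the bound on $\tilde B$ follows. ∎

### B.4 Out-of-plane stationary points

*Proof of Lemma 8.* Let the pair be stationary. Since $v_1-v_2$ is orthogonal to the student plane, the teachers have the same coordinates $(\sigma,t)$ relative to the students. Neither teacher lies in that plane, so $|t|<m<\sigma$. Proposition 5 gives $\langle v_j,e_1\rangle=\cos a\,\langle\bar v,e_1\rangle>0$, so $\sigma<\pi/2$ by (7).

**Mirror symmetry.** Suppose that $t\ne0$. After exchanging the students, $t>0$. Put $y=\sigma-m$. Since $\sigma<\pi/2$, Lemma 7(b) gives $\tilde B(\sigma)>(1-y/\sigma)\sin y=(m/\sigma)\sin y$. All four function values are therefore positive, and (10) reads

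$$
\frac{c\sin\sigma}{\tilde A(\sigma)}=\frac{s\cos t}{A(t)},\qquad \frac{s\cos\sigma}{\tilde B(\sigma)}=\frac{c\sin t}{B(t)}.\tag{18}
$$

However, Lemma 7 and (17) give

$$
\begin{aligned}
\frac{c\sin\sigma}{\tilde A(\sigma)}-\frac{s\cos\sigma}{\tilde B(\sigma)}
&>\frac{c\sin\sigma-(\sigma/m)s\cos\sigma}{\sin y}=1-\frac{sy\cos\sigma}{m\sin y}>1-\frac{sc}m,\\
\frac{s\cos t}{A(t)}-\frac{c\sin t}{B(t)}
&<\frac{(t/m)s\cos t-c\sin t}{B(t)}=1-\frac{sc}m .
\end{aligned}\tag{19}
$$

The two left sides are equal by (18), a contradiction. Thus $t=0$.

By (7), $\xi:=e_2$ is orthogonal to both teachers. Since $\bar v$ lies in the students' cone, $\bar v=e_1$. Hence $\bar w_1=c\bar v+s\xi$ and $\bar w_2=c\bar v-s\xi$.

**Norms and angle.** Consider any pair with directions of this form. Both teachers have coordinates $(\sigma,0)$ with $\sigma=\theta_\alpha(m)$. Each $T(\bar w_i)$ is a multiple of $\bar v$, so both gradients (6) lie in the student plane. Stationarity is therefore equivalent to (15) and (16), which read

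$$
r_1=r_2=\frac{\sin\sigma}{m+sc}=r_\alpha(m),\qquad r_1c^2(\pi-m+sc)=(\pi-\sigma)\cos\sigma+c^2\sin\sigma .
$$

Substituting $\sin\sigma=r_1(m+sc)$ and $\cos\sigma=c\cos a$ turns the last equation into $F_\alpha(m)=0$. By Lemma 1, this means $m=\kappa_\alpha$. ∎

### B.5 In-plane stationary points

*Proof of Lemma 9.* The pair $(v_1,v_2)$ has zero loss, so it is stationary.

**Collinear students.** By Proposition 5, we need only consider $\bar w_i\in\{\bar v,-\bar v\}$. From (4),

$$
J(u,u)=\pi u,\qquad J(u,-u)=0,\qquad \sum_jJ(\pm\bar v,v_j)=\pm\pi r_\pm\bar v .
$$

So the gradient (5) of a student pointing along $\pm\bar v$ vanishes exactly when the students pointing that way have total norm $r_\pm$. This gives precisely the list (8).

**Noncollinear students.** Let the pair be stationary, and measure polar angles from $e_1$ toward $e_2$. Then $\bar w_1$ and $\bar w_2$ lie at $m$ and $-m$. By Proposition 5, $\bar v$ lies at some $\beta\in(-m,m)$. After exchanging the students, $\beta\ge0$. The teachers lie at $\beta_\pm=\beta\pm a$, so $|\beta_-|\le\beta_+$.

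We first show that $\beta_+<\pi-m$. Suppose not, and put $\delta=\pi-\gamma$ and $\eta=\angle(-\bar w_2,\bar v)=\pi-m-\beta$. Then $0<\delta<\eta\le a$. Relative to the teachers, $\bar w_2$ has coordinates $(\pi-a,\pm\eta)$. Thus (14) and (12) give

$$
r_1\delta\sin\delta=\big|[T(\bar w_2),\bar w_2]\big|=2a\cos a\sin\eta+2\eta\sin a\cos\eta>4\cos a\cdot\delta\sin\delta,
$$

so $r_1>4\cos a$. On the other hand, $k(\theta)$ is an increasing convex function of $\cos\theta$, since its derivative in that variable is $\pi-\theta$. Hence $0\le k(\theta)\le\frac\pi2(1+\cos\theta)$. The $\bar w_1$-component of (5) for $i=1$ now gives

$$
\pi r_1\le\pi r_1+r_2k(\gamma)=k(\theta_{11})+k(\theta_{12})\le\pi(1+\cos a).
$$

Together these bounds force $\cos a<1/3$. Then $\tan a+a>\sqrt8+1>\pi$, contradicting (2).

Each teacher therefore has polar angle $\varphi$ with $|\varphi|<\pi-m$. Its coordinates relative to the students, and its contributions to the two sums in (10), are as follows.

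| Position | Coordinates | First sum | Second sum |
|---|---|---|---|
| $\lvert\varphi\rvert\le m$ | $(m,\varphi)$ | $-A(\varphi)$ | $-B(\varphi)$ |
| $\lvert\varphi\rvert>m$ | $(\lvert\varphi\rvert,\ m\operatorname{sgn}\varphi)$ | $\tilde A(\lvert\varphi\rvert)$ | $\operatorname{sgn}\varphi\cdot\tilde B(\lvert\varphi\rvert)$ |

By Lemma 7, the contribution to the first sum has the sign of $|\varphi|-m$. So either $|\beta_-|<m<\beta_+$, or $|\beta_-|=\beta_+=m$.

In the first case, put $t=\beta_-$, $\sigma=\beta_+$ and $y=\sigma-m$. Then (10) says that $A(t)=\tilde A(\sigma)$ and $B(t)=\tilde B(\sigma)$. From $\beta<m$ we get both $y<a<\pi/2$ and $y<m-t$. The former gives $\tilde B(\sigma)>0$. Since $B$ is odd and positive on $(0,m)$, it follows that $t>0$. Lemma 7 now yields the contradiction

$$
\frac tm>\frac{B(t)}{A(t)}=\frac{\tilde B(\sigma)}{\tilde A(\sigma)}>1-\frac{2y}\pi>1-\frac ym>\frac tm.\tag{20}
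$$

In the second case, the teachers lie at $\pm m$, so $\{\bar w_1,\bar w_2\}=\{v_1,v_2\}$. Equations (15) and (16) give $r_1+r_2=2$ and $r_1-r_2=0$. Hence $\{w_1,w_2\}=\{v_1,v_2\}$. ∎

### B.6 Negative curvature

*Proof of Lemma 10.* These points are stationary by Lemmas 8 and 9, and both weights are orthogonal to $v_\Delta$. Let

$$
Q=\begin{pmatrix}q_1&\pi-\gamma\\ \pi-\gamma&q_2\end{pmatrix}.
$$

Fix $\lambda\in\mathbb R^2$ and put $w_i(\varepsilon)=w_i+\varepsilon\lambda_iv_\Delta$. Let $(\sigma_i(\varepsilon),t_i(\varepsilon))$ be the coordinates of $\bar w_i(\varepsilon)$ relative to the teachers. By (6), (11) and (7),

$$
2\pi\frac{d}{d\varepsilon}L(w(\varepsilon))=\varepsilon\,\lambda^\top Q(\varepsilon)\lambda-2\sin a\sum_i\lambda_it_i(\varepsilon),\qquad
\sin t_i(\varepsilon)=\frac{\varepsilon\lambda_i\sin a}{r_i(\varepsilon)\sin\sigma_i(\varepsilon)} .
$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives

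$$
2\pi\frac{d^2}{d\varepsilon^2}L(w(\varepsilon))\Big|_{\varepsilon=0}=\lambda^\top Q\lambda-2\sin^2a\sum_i\frac{\lambda_i^2}{r_i\sin\sigma_i(0)} .
$$

It remains to find $\lambda\ne0$ with $\lambda^\top Q\lambda\le0$.

- In the first two families of (8), $\gamma=0$ and $q_i=\pi-2\sin a/r_i<\pi$. Take $\lambda=(1,-1)$.
- At $(r_+\bar v,-r_-\bar v)$, (13) gives $q_2w_2=T(\bar w_2)$, which is a positive multiple of $\bar v$. So $q_2<0$, and we take $\lambda=(0,1)$.
- At (9), take $\lambda_i=\langle w_i,\xi\rangle$. The $\xi$-components of (13) give $Q\lambda=0$. ∎

### B.7 Completion of the proof

*Proof of Theorem 2.* By Proposition 5, a stationary pair either lies in the teacher plane or is noncollinear and orthogonal to $v_\Delta$. Lemmas 8 and 9 therefore give exactly the listed points. The classes are disjoint, since class 1 is noncollinear and in the teacher plane, class 2 is collinear, and class 3 leaves the teacher plane. Class 1 has zero loss. Lemma 10 gives a negative Hessian eigenvalue in classes 2 and 3, so none of those points is a local minimum. ∎
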